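\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\shb}{\sigma_{\rm HB}}
\newcommand{\stm}{\sigma_{\rm TM}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{Accelerated Distributed Optimization at Every Bit Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how fast $K$ workers can minimize an average of smooth, strongly convex functions with condition number $\kappa$, in high dimension $n$, when each worker sends $R$ bits per coordinate in a round. For $K\ge2$, we show that the optimal contraction factor is $\exp(-\Theta(\min\{R,\,R\sqrt{K/\kappa},\,1/\sqrt\kappa\}))$, and that reaching a small error $\epsilon$ takes $\Theta(n(K+\sqrt{K\kappa})\log(1/\epsilon))$ bits in total. The lower bound allows arbitrary randomized and interactive encoders, and any number of local gradient steps, once the dimension is large enough. To our knowledge, it is the first bound of this generality that captures the dependence on $\kappa$. For $K=1$ we find the optimal factor exactly, and attain it with a quantized momentum method. This settles an open problem of Lin, Kostina and Hassibi.
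\end{abstract}

\section{Introduction}

When a large model is trained on data held by several machines, sending gradients can cost more than computing them. Two remedies are in common use. \emph{Quantization} shortens each message \cite{seide,qsgd}. \emph{Momentum} reduces the number of messages, from order $\kappa$ to order $\sqrt\kappa$ per digit of accuracy \cite{polyak,ny}. We ask how far the two savings can be combined: what is the best linear rate of convergence at a given bit rate?

The question is unresolved in two respects. {\sf (i)} For a single worker, Lin, Kostina and Hassibi \cite{lkh} showed that quantized gradient methods cannot contract faster than $\max\{\shb,2^{-R}\}$, where $\shb$ is the factor of the unquantized heavy ball method. Their algorithms meet this bound at low and at high rates, and they left the rates in between as an open problem. {\sf (ii)} For several workers, the known upper bounds on the number of bits grow polynomially with $\kappa$, while the lower bounds of \cite{tl,ka}, which hold for every encoding, do not grow with $\kappa$. Lower bounds that do grow with $\kappa$ either count rounds or restrict the algorithm and its compressor \cite{as,hhy}. They leave open whether a better code could make ill-conditioning free in terms of bits.

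\paragraph{Our contributions.}
We resolve both questions for protocols that access their functions through first-order oracles, in the regime where the dimension is large compared with the number of oracle calls. For one worker, a small change to error feedback gives the factor $\max\{\sigma,2^{-R}\}$, where $\sigma$ is the factor of the underlying momentum method, and this is optimal (Theorem~\ref{thm:one}). Thus $O(n\log(1/\epsilon))$ bits suffice as $\epsilon\to0$, whatever $\kappa$ is. Our main technical result is that this fails as soon as there are two workers. Every protocol then needs $\Omega(n\sqrt{K\kappa}\log(1/\epsilon))$ bits, already on a regularized quadratic built from Gaussian data (Theorem~\ref{thm:bits}). Together with a finite-bit implementation of a known algorithm, this determines the optimal convergence exponent, up to an absolute constant, for all $R$, all $K\ge2$ and all $\kappa\ge2$ (Theorem~\ref{thm:many}).

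\paragraph{Related work.}
Tsitsiklis and Luo \cite{tl} initiated the study of the bit complexity of convex optimization and proved an $\Omega(n\log(1/\epsilon))$ bound for two parties. Korhonen and Alistarh \cite{ka} obtained a bound of order $Kn\log(1/\epsilon)$ for small $\epsilon$, and matched it for constant $\kappa$. Linear systems and linear programs were studied in \cite{vww}, with bounds in terms of the dimension and the bit length of the input. These works allow unlimited local computation, which we do not.

Arjevani and Shamir \cite{as} proved that $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds are needed under a span assumption. The quantity $K+\sqrt{K\kappa}$ is familiar from the oracle complexity of finite sums \cite{ws}. Neither result says how long a message must be. Closest to Theorem~\ref{thm:many} is the work of He, Huang and Yuan \cite{hhy}. They sharpened the analysis of ADIANA \cite{adiana} and proved a matching lower bound for linear-span algorithms that must use an adversarially chosen unbiased compressor. Our upper bound for $K\ge2$ is theirs, with an explicit bit count. Our lower bound removes the span assumption and lets the protocol choose its own code.

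For one worker we build on differential quantization \cite{lkh}, which combines error feedback \cite{seide,scj} with a shifted query point. For the lower bound we use the standard conditioning of a Gaussian matrix on adaptive queries \cite{bm}, which was applied to the gradient complexity of regression in \cite{bhsw}. We also use the limiting tridiagonal form of a Wishart matrix \cite{de} and the rectangle property of communication protocols \cite{kn}.

\paragraph{Paper organization.}
Section~\ref{sec:setup} defines the model and our algorithm, and Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} sets up the hard instance. We prove the lower bounds in Section~\ref{sec:lower} and deduce the optimal contraction factors in Section~\ref{sec:factors}. The appendices supply the upper bounds that we adapt from earlier work.

\section{Problem Setup and Our Algorithm}\label{sec:setup}

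Worker $i\in[K]$ has an oracle that returns the value and gradient of $f_i:\R^n\to\R$. A server wants to approximate
\[
x^*=\arg\min_{x\in\R^n}\Big(f(x):=\frac1K\sum_{i=1}^Kf_i(x)\Big).
\]
Let $\F_n$ be the set of instances in which every $f_i$ is $L$-smooth and $\mu$-strongly convex, $\|x^*\|\le1$, and $\|\nabla f_i(0)\|\le L$ for all $i$. The last condition is automatic for $K=1$. Let $\Q_n\subset\F_n$ consist of the instances in which every $f_i$ is quadratic. By scaling, only $\kappa=L/\mu>1$ matters. We write
\[
\shb=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \stm=1-\frac1{\sqrt\kappa}.
\]

\begin{definition}[Protocol]
A protocol runs for $T$ rounds. In a round, each worker first calls its oracle at one point, and the workers then write bits on a public board. A worker's query points and bits are arbitrary measurable functions of its earlier oracle answers, the board, and shared random coins. The board and the coins determine who writes next, when the round ends, and the final output $\hat x_T$. The protocol has \emph{rate} $R$ if every worker writes $\lfloor nR\rfloor$ bits per round.
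\end{definition}

The public board models a free downlink from the server. A general protocol may stay silent in a round, so local steps are included. Let $\mathcal E_n(T)$ be the infimum, over rate-$R$ protocols, of the worst case of $\E\|\hat x_T-x^*\|$ over $\F_n$. The optimal dimension-free contraction factor is
\[
\sigma^*(\F)=\limsup_{T\to\infty}\Big(\limsup_{n\to\infty}\mathcal E_n(T)\Big)^{1/T}.
\]
We define $\sigma^*(\Q)$ in the same way, and write $\sigma^*_{\det}$ when only deterministic protocols are allowed. The order of the limits matters: in a fixed dimension, a worker can eventually learn its quadratic and describe all of it.

\begin{definition}[Quantizer]
A rate-$R$ quantizer with distortion $a$ is a map $\C$ on the unit ball of $\R^n$ that takes at most $2^{\lfloor nR\rfloor}$ values and satisfies $\|\C(u)-u\|\le a$.
\end{definition}

For fixed $a<1$, the unit ball can be covered by $O(n^{5/2}a^{-n})$ balls of radius $a$ \cite{rogers}. Hence every distortion $a>2^{-R}$ is available for large $n$.

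\subsection{Our Algorithm for One Worker}

We start from an unquantized momentum method with parameters $\eta,\beta,\gamma\ge0$:
\begin{equation}\label{eq:mom}
x_{t+1}=x_t+\beta(x_t-x_{t-1})-\eta\big((1+\gamma)g_t-\gamma g_{t-1}\big),\qquad g_t=\nabla f(x_t),
\end{equation}
where $x_{-1}=x_0=0$ and $g_{-1}:=0$. We say that it has \emph{factor $\sigma$} on a class of instances if $\beta\le\sigma$ and, for some constant $A$, all instances in the class satisfy
\begin{equation}\label{eq:factor}
\|x_t-x^*\|\le A(t+1)\sigma^t\quad\text{for all }t\ge0.
\end{equation}
Appendix~\ref{app:mom} verifies the following two known cases, with $A$ depending only on $\kappa$.
\begin{itemize}
\item The heavy ball method \cite{polyak}, with $\eta=4/(\sqrt L+\sqrt\mu)^2$, $\beta=\shb^2$ and $\gamma=0$, has factor $\shb$ on $\Q_n$.
\item The triple momentum method \cite{tmm}, with $\eta=(1+\stm)/L$, $\beta=\stm^2/(2-\stm)$ and $\gamma=\beta/(1+\stm)$, has factor $\stm$ on $\F_n$.
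\end{itemize}

\begin{algorithm}[h]
\caption{Quantized momentum with a filtered query offset}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Initialize:} $\hat x_{-1}=\hat x_0=d_0=e_{-1}=m_{-1}=0$, \ $s=\max\{\sigma,a\}$, \ $r_t=LA(t+1)^2s^t$.
\FOR{$t=0,1,\ldots,T-1$}
\STATE Worker: $u_t=\nabla f(\hat x_t+d_t)-e_{t-1}$; send $m_t=r_t\,\C(u_t/r_t)$
\STATE Worker: $e_t=m_t-u_t$ and $d_{t+1}=\beta d_t+\eta\big((1+\gamma)e_t-\gamma e_{t-1}\big)$
\STATE Server: $\hat x_{t+1}=\hat x_t+\beta(\hat x_t-\hat x_{t-1})-\eta\big((1+\gamma)m_t-\gamma m_{t-1}\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is a quantized gradient method in the sense of \cite{lkh}. The query point differs from $\hat x_t$, and the quantizer input differs from the gradient, by linear combinations of past quantization errors. The server's iterate lies in the span of the messages. Without these restrictions, a lone worker could simply run \eqref{eq:mom} and stream its iterates. The algorithm shows that the restrictions cost nothing.

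\paragraph{Difference from DQ-HB \cite{lkh}:}
DQ-HB cancels the effect of momentum on old errors by adding two of them to the quantizer input. Its range bound then decays like the positive root of $r^2=a(1+\beta)r+a\beta$, which exceeds $a$. This root is below $1$ only if $a(1+2\beta)<1$, which for large $\kappa$ takes about $\log_23$ bits per coordinate. We feed back only the last error. The effect of momentum on old errors is stored in $d_t$, which is never transmitted and forgets each error at the harmless rate $\beta$.

\section{Main Results}\label{sec:main}

\subsection{Results with One Worker}

\begin{theorem}\label{thm:one}
Let $K=1$ and suppose that \eqref{eq:mom} has factor $\sigma$ on a subclass of $\F_n$. With any quantizer of distortion $a$, Algorithm~\ref{alg} satisfies, on that subclass and for all $T$,
\[
\|\hat x_T-x^*\|\le A\big(1+\eta L(1+\gamma+\gamma/\sigma)\big)(T+1)^3\max\{\sigma,a\}^T.
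\]
Moreover, for every $R>0$,
\[
\sigma^*(\Q)=\sigma^*_{\det}(\Q)=\max\{\shb,2^{-R}\},\qquad \sigma^*_{\det}(\F)=\max\{\stm,2^{-R}\}.
\]
\end{theorem}

Thus the converse of \cite{lkh} is attained at every rate on quadratics, and on any other class where the heavy ball method has factor $\shb$. On the full class $\F$, the correct formula has $\stm$ in place of $\shb$.

\subsection{Results with Several Workers}

\begin{theorem}\label{thm:many}
There are absolute constants $c,C>0$ such that, for all $K\ge2$, $\kappa\ge2$ and $R>0$,
\[
c\,\psi\le\ln\frac1{\sigma^*(\F)}\le\ln\frac1{\sigma^*(\Q)}\le C\,\psi,\qquad\text{where }\ \psi=\min\Big\{R,\ R\sqrt{\frac K\kappa},\ \frac1{\sqrt\kappa}\Big\}.
\]
\end{theorem}

The converse comes from the next theorem, which constrains only the total number of bits. Parts (i) and (ii) are versions, for our model, of classical oracle and quantization bounds \cite{ny,tl,ka}. Part (iii) is the new one.

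\begin{theorem}\label{thm:bits}
There are absolute constants $C_0,C_1$ with the following property. Fix $K$, $\kappa$, $T$, $B>0$ and $z_0\in(0,\shb)$, and let $n$ be sufficiently large. For every $T$-round protocol that writes at most $Bn$ bits in total, the worst case of $\E\|\hat x_T-x^*\|$ over $\Q_n$ is at least each of
\begin{itemize}
\item[(i)] $\frac13z_0^{T+1}$;
\item[(ii)] $\frac1{6\sqrt K}\,2^{-B/K}$;
\item[(iii)] $\frac13\exp\big(-C_1B/\sqrt{K\kappa}\big)$, provided that $K\ge2$ and $\kappa\ge C_0K$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let $K\ge2$, $\kappa\ge2$ and $\epsilon\le1/(36K\kappa)$. Let $B^*$ be the infimum of those $B$ for which, for some $T$ and all large $n$, a $T$-round protocol with at most $Bn$ bits has expected error at most $\epsilon$ on $\F_n$. Then
\[
B^*=\Theta\big((K+\sqrt{K\kappa})\log(1/\epsilon)\big).
\]
\end{corollary}

\subsection{Effects of the Parameters}

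One worker keeps its unquantized factor with $R=O(1/\sqrt\kappa)$ bits per coordinate. With $K\ge2$ workers, an exponent of order $1/\sqrt\kappa$ is possible exactly when $R$ is at least of order $1/\sqrt\kappa+1/\sqrt K$. For two workers and $R\le1$, the exponent is $\Theta(R/\sqrt\kappa)$, so the slowdowns due to quantization and conditioning multiply. The bound in Theorem~\ref{thm:bits}(iii) does not involve $T$, so local steps do not reduce the order of the bit count. We have not optimized the constants, and we do not determine the exact factor for $K\ge2$.

\section{Preliminaries}\label{sec:prelim}

In Sections~\ref{sec:prelim} and~\ref{sec:lower}, $n\to\infty$ with all other parameters fixed. We write $o(1)$ for a scalar, vector or matrix whose norm tends to zero in probability. Unmarked matrix norms are operator norms, and $P^\perp=I-P$ for an orthogonal projector $P$.

For each part of Theorem~\ref{thm:bits}, we give a random instance that lies in $\Q_n$ with probability tending to one. We show that every sequence of deterministic protocols has error at least $c'-o(1)$ on it, where $c'$ is strictly larger than the claimed bound. Since the sequence is arbitrary, the convergence is uniform over deterministic protocols, and averaging over the coins proves the claim. We therefore fix a deterministic protocol, extended arbitrarily to oracle answers outside the class. Its final board $\Pi$ takes at most $2^{Bn}$ values.

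\paragraph{The hard instance.}
Let $k\in\{1,K\}$ and $z\in(0,1)$, and fix a unit vector $b$. Let $X_1,\ldots,X_k$ be independent $\lfloor n/k\rfloor\times n$ matrices with i.i.d.\ $N(0,1/n)$ entries. Put $W_i=X_i^\top X_i$ and $W=\sum_{i\le k}W_i$, and define
\begin{equation}\label{eq:hard}
f_i(x)=\frac k2\,x^\top W_ix+\frac\lambda2\|x\|^2-\alpha\,b^\top x,\qquad \lambda=\frac{(1-z)^2}z,\quad \alpha=\frac{(1-z)\sqrt{1-z^2}}{2z}.
\end{equation}
When $k=1$, all workers receive $f_1$. In both cases $x^*=\alpha(W+\lambda I)^{-1}b$. We take $\mu=\lambda$ and $L=\kappa\lambda$. Since $\|X_i\|\le1+k^{-1/2}+o(1)$ \cite{ds}, every $f_i$ is $L$-smooth with probability tending to one if
\begin{equation}\label{eq:valid}
(\kappa-1)\lambda>(\sqrt k+1)^2.
\end{equation}
Lemma~\ref{lem:error} below gives $\|x^*\|=\frac12+o(1)$. Also $\|\nabla f_i(0)\|=\|\nabla f(0)\|\le L\|x^*\|$. So under \eqref{eq:valid} the instance lies in $\Q_n$ with probability tending to one.

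\paragraph{A run in matrix notation.}
Consider a bounded number of rounds. In each, a bounded number of points is submitted to each $X_i$, chosen using only what was revealed or constructed in earlier rounds.

\begin{proposition}\label{prop:gauss}
One can construct matrices $Q_i$ and $G_i$, each gaining one column per point submitted to $X_i$, such that:
\begin{itemize}
\item[(a)] $Q_i$ has orthonormal columns, is a function of the points submitted to $X_i$, and its span contains them.
\item[(b)] $G=[G_1,\ldots,G_k]$ has orthonormal columns. A column created in round $t$ is orthogonal to $b$ and to all columns of $Q_1,\ldots,Q_k$ created in rounds up to and including $t$.
\item[(c)] Uniformly over unit vectors $x\in\spn Q_i$,
\[
W_ix=(G_i+k^{-1/2}Q_i)(G_i+k^{-1/2}Q_i)^\top x+o(1).
\]
\item[(d)] $G=\Xi+o(1)$, where $\Xi$ has i.i.d.\ $N(0,1/n)$ entries. Also $G_i=\widetilde G_i+o(1)$, where $\widetilde G_i$ has unit columns and is a function of $(X_i,Q_i)$.
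\end{itemize}
\end{proposition}

\begin{proof}
Apply Gram--Schmidt to the points submitted to $X=X_i$ to obtain $q_1,q_2,\ldots$. If a point is already in the span, add a new direction by a fixed rule. This gives (a). Process the new vectors of a round one at a time.

To process $q_j$, first reveal $Xq_j$. Write its component orthogonal to $p_1,\ldots,p_{j-1}$ as $\chi_jp_j$, with $\|p_j\|=1$ and $\chi_j>0$. Then reveal $X^\top p_j$. Every direction is determined by the past before it is used. By induction and rotation invariance, conditionally on the past, the restriction of each $X_i$ to the orthogonal complements of its processed $p$'s and $q$'s still has i.i.d.\ $N(0,1/n)$ entries, independently for different $i$.

Hence $n\chi_j^2$ is chi-squared with $\lfloor n/k\rfloor-j+1$ degrees of freedom, and $\chi_j=k^{-1/2}+o(1)$. Since $p_j\perp Xq_l$ for $l<j$, we have
\[
X^\top p_j=\chi_jq_j+\tilde g_j,
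\]
where $\tilde g_j$ is the projection, orthogonally to $q_1,\ldots,q_j$, of a vector $\xi_j\sim N(0,I/n)$ that is independent of the past. (The component of $\xi_j$ along $q_1,\ldots,q_j$ is drawn from auxiliary randomness.) For $x\in\spn Q_i$, the vector $Xx$ lies in the span of the $p_j$, so
\begin{equation}\label{eq:chol}
W_ix=\sum_j(\chi_jq_j+\tilde g_j)(\chi_jq_j+\tilde g_j)^\top x.
\end{equation}
In particular, the revealed vectors determine the oracle answers for \eqref{eq:hard}, and hence a protocol's next queries.

To obtain the new column of $G_i$, project $\xi_j$ orthogonally to $b$, to all earlier columns of $G$, and to all columns of $Q_1,\ldots,Q_k$ up to the current round, and then normalize. This gives (b). The removed subspace has bounded dimension and is independent of $\xi_j$. So the new column, $\tilde g_j$ and $\tilde g_j/\|\tilde g_j\|$ all equal $\xi_j+o(1)$. This gives (d), and (c) follows from \eqref{eq:chol}.
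\end{proof}

We summarize the $T$ rounds of the protocol by the matrix
\begin{equation}\label{eq:S}
S=\frac1{\sqrt k}\sum_{i=1}^kG_iQ_i^\top,\qquad\text{which satisfies}\quad \|S\|\le1,\quad S^\top b=0,\quad S^{T+1}=0.
\end{equation}
The first property holds because $S^\top S=\frac1k\sum_iQ_iQ_i^\top$. The other two follow from (b), since $S$ maps a column of $G$ to a combination of columns from strictly later rounds.

The next proposition says that different workers' vectors are nearly orthogonal outside a small public subspace.

\begin{proposition}\label{prop:decouple}
Suppose that the workers' inputs are independent. Let $M_i$ be a matrix with $d=O(1)$ unit columns that is a function of $\Pi$ and the input of worker $i$. Then there is an orthogonal projector $P$, depending only on $\Pi$ and of rank $O(\sqrt n)$, such that $P\hat x_T=\hat x_T$ and $M_i^\top P^\perp M_j=o(1)$ for all $i\ne j$.
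\end{proposition}

\begin{proof}
The inputs that produce a given board form a product set, so they remain independent given $\Pi$. Let $\Sigma_i=\E[M_iM_i^\top\mid\Pi]$, which has trace $d$. Let $P$ project onto the span of $\hat x_T$ and the eigenvectors of $\sum_i\Sigma_i$ with eigenvalue above $n^{-1/2}$. Its rank is at most $Kd\sqrt n+1$, and $\|P^\perp\Sigma_iP^\perp\|\le n^{-1/2}$. By conditional independence,
\[
\E\big[\|M_i^\top P^\perp M_j\|_F^2\mid\Pi\big]=\operatorname{tr}(P^\perp\Sigma_iP^\perp\Sigma_j)\le dn^{-1/2}.\qedhere
\]
\end{proof}

\paragraph{Technical challenges:}
Counting possible outputs cannot give a factor $\sqrt\kappa$, because $x^*$ has a description of $O(n\log(1/\epsilon))$ bits. The usual low-dimensional chain instances do not give a factor $n$ either, because a short message, only weakly correlated with one link of the chain, can expose the next link. In \eqref{eq:hard}, the Hessians act randomly on the quantization noise as well. Two difficulties remain. Private queries are free, and a worker may spread its bits over many vectors in a nonlinear way. We handle them by splitting $S$ with the projector $P$. Outside the public subspace, $S$ is a strict contraction, however many queries are made. The part of $S$ that maps into the public subspace has squared Frobenius norm $O(B/K)$, however the bits are used.

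\section{Lower Bounds: Proof of Theorem~\ref{thm:bits}}\label{sec:lower}

\subsection{Proof Outline}

The proof rests on three lemmas. The first expresses the error through
\[
\Delta:=1-(1-z^2)\,\|(I+zS)^{-1}b\|^2.
\]

\begin{lemma}\label{lem:error}
On the instance \eqref{eq:hard}, we have $\|x^*\|=\frac12+o(1)$, $\Delta\ge z^{2T+2}$, and $\|\hat x_T-x^*\|\ge\frac12\sqrt\Delta-o(1)$.
\end{lemma}

The second turns the communication budget into a constraint on $S$.

\begin{lemma}\label{lem:split}
Let $k=K\ge2$. With probability tending to one, there is an orthogonal projector $P$ with $\|SP^\perp\|\le3/4$ and $\|PS\|_F^2\le4B/K$.
\end{lemma}

The third is a deterministic statement about matrices.

\begin{lemma}\label{lem:matrix}
Let $S$ be a real nilpotent matrix with $\|S\|\le1$, and let $b$ be a unit vector with $S^\top b=0$. Suppose that $\|SP^\perp\|\le3/4$ for an orthogonal projector $P$. If $\delta:=1-z^2\le1/2050$, then
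\[
\Delta\ge\tfrac12\exp\big(-C_2\,\delta\,\|PS\|_F^2\big),\qquad C_2=64\cdot2050.
\]
\end{lemma}

For part (i) of the theorem, take $k=1$ and $z=z_0$. Condition \eqref{eq:valid} is then equivalent to $z_0<\shb$, and Lemma~\ref{lem:error} gives error at least $\frac12z_0^{T+1}-o(1)$.

For part (iii), take $k=K$ and choose $z$ so that $\lambda=8K/\kappa$. Then $(\kappa-1)\lambda\ge4K>(\sqrt K+1)^2$, so \eqref{eq:valid} holds. Moreover $\delta\le2(1-z)\le2\sqrt\lambda\le6\sqrt{K/\kappa}$, which is at most $1/2050$ if $C_0=(6\cdot2050)^2$. The three lemmas give
\[
\|\hat x_T-x^*\|\ge\frac1{2\sqrt2}\exp\Big(-\frac{12C_2B}{\sqrt{K\kappa}}\Big)-o(1),
\]
which proves (iii) with $C_1=12C_2$. Part (ii) is proved in Section~\ref{sec:mean}.

\subsection{Proof of Lemma~\ref{lem:error}}

Let $V$ be the span of $\hat x_T$, $b$, and all columns of the $Q_i$ and $G_i$ after round $T$. Fix $J\ge T$. For the analysis only, we run $J+1$ further rounds, indexed by $l=0,\ldots,J$, starting from $v_0=b$. In extra round $l$ we submit $v_l$ to every $X_i$, and in the first one we also submit $\hat x_T$. We then set $v_{l+1}=k^{-1/2}\sum_iG_iQ_i^\top v_l$, using the current matrices.

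Let $Q_i',G_i',S'$ be the matrices after all extra rounds. Columns added to $Q_i$ after extra round $l$ are orthogonal to $v_l$, so $v_{l+1}=S'v_l$. Since $v_l\in\spn Q_i'$ for every $i$,
\[
S'^\top v_{l+1}=\frac1k\sum_iQ_i'Q_i'^\top v_l=v_l,\qquad S'^\top v_0=0.
\]
It follows that $v_0,\ldots,v_{J+1}$ are orthonormal. Summing Proposition~\ref{prop:gauss}(c) over $i$ gives $Wv_l=(G'G'^\top+S'+S'^\top+I)v_l+o(1)$. We have $G'^\top v_0=0$, and $v_l\in\spn G'$ for $l\ge1$. Therefore
\[
Wv_0=v_0+v_1+o(1),\qquad Wv_l=v_{l-1}+2v_l+v_{l+1}+o(1)\quad(1\le l\le J).
\]
Let $y=\sum_{l=0}^J(-z)^lv_l$. Because $2+\lambda=z+1/z$, the interior terms cancel and
\[
(W+\lambda I)y=\frac{1-z}z\,b+(-z)^J(zv_J+v_{J+1})+o(1).
\]
Since $W\succeq0$, we obtain
\begin{equation}\label{eq:xstar}
\Big\|x^*-\tfrac12\sqrt{1-z^2}\,y\Big\|\le z^J/\lambda+o(1),\qquad (1-z^2)\|y\|^2=1-z^{2J+2}.
\end{equation}

By Proposition~\ref{prop:gauss}(b), the columns added to $G$ in the extra rounds are orthogonal to $V$. So $S'^\top u=S^\top u\in V$ for every $u\in V$, and hence $\langle u,v_l\rangle=\langle u,S^lb\rangle$. As $S^lb\in V$, it is the projection of $v_l$ onto $V$. By \eqref{eq:S}, the projection of $y$ onto $V$ is then $(I+zS)^{-1}b$, so
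\[
(1-z^2)\operatorname{dist}(y,V)^2=\Delta-z^{2J+2}.
\]
Taking $J=T$ shows that $\Delta\ge z^{2T+2}$. Since $\hat x_T\in V$, \eqref{eq:xstar} gives
\[
\|\hat x_T-x^*\|\ge\tfrac12\sqrt\Delta-z^{J+1}-z^J/\lambda-o(1).
\]
Neither $x^*$, $\hat x_T$ nor $\Delta$ depends on $J$. Taking $J$ arbitrarily large, here and in \eqref{eq:xstar}, proves the other two claims. \qed

\subsection{Proof of Lemma~\ref{lem:split}}

The queries of worker $i$ are determined by $\Pi$ and $X_i$. We can therefore apply Proposition~\ref{prop:decouple} to $M_i=[Q_i,\widetilde G_i]$. With Proposition~\ref{prop:gauss}(d), this yields a projector $P=P(\Pi)$ such that
\begin{equation}\label{eq:cross}
Q_i^\top P^\perp Q_j=o(1),\qquad G_i^\top P^\perp G_j=o(1)\qquad(i\ne j).
\end{equation}

Write $SP^\perp=K^{-1/2}GN^\top$ with $N=[P^\perp Q_1,\ldots,P^\perp Q_K]$. The diagonal blocks of $N^\top N$ have norm at most one, and its other blocks are $o(1)$. Hence $\|SP^\perp\|\le K^{-1/2}+o(1)$. As $2^{-1/2}<3/4$, the first claim follows.

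For $i\ne j$ we have $G_i^\top G_j=0$, so \eqref{eq:cross} also gives $G_i^\top PG_j=o(1)$. Consequently,
\[
\|PS\|_F^2=\frac1K\sum_{i,j}\operatorname{tr}\big(G_i^\top PG_j\,Q_j^\top Q_i\big)=\frac1K\|PG\|_F^2+o(1)=\frac1K\|P\Xi\|_F^2+o(1).
\]
For a fixed projector $P_0$ of rank $O(\sqrt n)$, the variable $n\|P_0\Xi\|_F^2$ is chi-squared with $D=O(\sqrt n)$ degrees of freedom. By the Chernoff bound, it exceeds $3Bn$ with probability at most $2^{D/2}e^{-3Bn/4}$. The projector $P(\Pi)$ is one of at most $2^{Bn}$ fixed projectors, and $\ln2<3/4$. A union bound gives $\|P\Xi\|_F^2\le3B$ with probability tending to one, which proves the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:matrix}}

The idea is that a small $\Delta$ forces $S$ to have many orthogonal approximate eigenvectors with eigenvalue near $-1$, each of which contributes a constant to $\|PS\|_F^2$.

Choose an orthonormal basis of $\R^n$ in which $S$ is strictly lower triangular. Let $w=(I+zS)^{-1}b$, and let $w^{(t)}$ be $w$ with all coordinates after the first $t$ set to zero. Put
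\[
\Delta_t=1-\delta\|w^{(t)}\|^2,\qquad r^{(t)}=b-(I+zS)w^{(t)}=(I+zS)(w-w^{(t)}).
\]
Then $\Delta_t$ is nonincreasing, with $\Delta_0=1$ and $\Delta_n=\Delta$. By triangularity, the first $t$ coordinates of $r^{(t)}$ vanish, and coordinate $t+1$ equals $w_{t+1}$. Thus $r^{(t)}\perp w^{(t)}$. Using $S^\top b=0$,
\[
\|r^{(t)}\|^2+\|w^{(t)}\|^2=\|b-zSw^{(t)}\|^2\le1+z^2\|w^{(t)}\|^2.
\]
We conclude that
\begin{equation}\label{eq:res}
\|r^{(t)}\|^2\le\Delta_t\quad(t\le n),\qquad w_{t+1}^2\le\Delta_t\quad(t<n).
\end{equation}
In particular, $\Delta_{t+1}\ge z^2\Delta_t>0$.

Split the coordinates into consecutive windows. A window that starts after coordinate $s$ ends at the first $t$ for which $\sum_{s<j\le t}w_j^2\ge1024\Delta_s$, and we then call it complete. If there is no such $t$, it ends at $n$. By \eqref{eq:res}, every window has $\sum_{s<j\le t}w_j^2\le1025\Delta_s$. Hence
\begin{equation}\label{eq:window}
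\Delta_t\ge(1-1025\delta)\Delta_s.
\end{equation}

For a complete window, let $v$ be the unit vector in the direction of $w^{(t)}-w^{(s)}$. We have $(I+zS)(w^{(t)}-w^{(s)})=r^{(s)}-r^{(t)}$, so \eqref{eq:res} gives
\[
\|(I+zS)v\|\le\frac{2\sqrt{\Delta_s}}{32\sqrt{\Delta_s}}=\frac1{16}.
\]
Applying $I-zS$ yields $\|v-z^2S^2v\|\le1/8$. Therefore
\[
\tfrac78\le\|S^2v\|\le\|SP^\perp Sv\|+\|SPSv\|\le\tfrac34+\|PSv\|,
\]
and so $\|PSv\|\ge1/8$. The vectors $v$ of different windows have disjoint supports and are orthonormal. Hence there are at most $64\|PS\|_F^2$ complete windows, and at most one other window. Finally, multiply \eqref{eq:window} over the windows, and use $1-1025\delta\ge\max\{\frac12,e^{-2050\delta}\}$. \qed

\subsection{Proof of Part (ii)}\label{sec:mean}

Let $f_i(x)=\frac\mu2\|x-\xi_i/2\|^2$ with independent $\xi_i\sim N(0,I/n)$. The instance lies in $\Q_n$ whenever all $\|\xi_i\|\le2$, and $x^*=\frac1{2K}\sum_i\xi_i$. Apply Proposition~\ref{prop:decouple} to $M_i=\xi_i/\|\xi_i\|$, and put $Y_i=\|P^\perp\xi_i\|^2$. Then
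\[
\|\hat x_T-x^*\|^2\ge\|P^\perp x^*\|^2=\frac1{4K^2}\sum_iY_i+o(1)\ge\frac1{4K}\Big(\prod_iY_i\Big)^{1/K}+o(1).
\]
For a fixed projector of rank $r=O(\sqrt n)$, the variables $nY_i$ are independent and chi-squared with $n-r$ degrees of freedom. With $s=(n-r)/2-1$, we get $\E Y_i^{-s}=(n/2)^s/\Gamma(s+1)\le e^{n/2}$. Let $u=e^{-2}4^{-B/K}$. Markov's inequality and a union bound over the boards give
\[
\Pr\Big[\prod_iY_i\le u^K\Big]\le2^{Bn}\,u^{K(n/2-O(\sqrt n))}\,e^{Kn/2}=e^{-Kn/2+O(\sqrt n)}.
\]
So the error is at least $2^{-B/K}/(2e\sqrt K)-o(1)$. Since $2e<6$, this proves (ii). \qed

\section{Optimal Contraction Factors: Proofs of Theorems~\ref{thm:one} and~\ref{thm:many}}\label{sec:factors}

\subsection{Proof of Theorem~\ref{thm:one}}

Define $x_t=\hat x_t+d_t$ and, for $t\ge0$, $g_t=\nabla f(x_t)$. All vectors with a negative index are zero. Lines 3 and 4 of Algorithm~\ref{alg} give $m_t-g_t=e_t-e_{t-1}$. Subtracting consecutive instances of the recursion for $d_t$, we get
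\[
d_{t+1}=d_t+\beta(d_t-d_{t-1})+\eta\big((1+\gamma)(m_t-g_t)-\gamma(m_{t-1}-g_{t-1})\big).
\]
Adding this to line 5 shows that $x_t$ follows the unquantized recursion \eqref{eq:mom}. So \eqref{eq:factor} holds, and $\|g_t\|\le LA(t+1)s^t$.

We claim that $\|e_t\|\le LA(t+1)^2s^{t+1}$. This holds for $t=-1$. If it holds for $t-1$, then $\|u_t\|\le LA(t+1+t^2)s^t\le r_t$. The quantizer input is thus in range, and $\|e_t\|\le ar_t\le sr_t$, as claimed. Since $\beta\le\sigma\le s$,
\[
\|d_T\|\le\eta\sum_{t<T}\beta^{T-1-t}\big((1+\gamma)\|e_t\|+\gamma\|e_{t-1}\|\big)\le\eta LA(1+\gamma+\gamma/\sigma)T^3s^T.
\]
The first statement follows from $\|\hat x_T-x^*\|\le\|x_T-x^*\|+\|d_T\|$. Applying it to the heavy ball and triple momentum methods, and letting $a$ decrease to $2^{-R}$, gives the upper bounds on the optimal factors.

For the converse, Theorem~\ref{thm:bits}(i) and (ii) with $B=RT$ give $\sigma^*(\Q)\ge\max\{\shb,2^{-R}\}$. In particular $\sigma^*_{\det}(\F)\ge2^{-R}$. Drori and Taylor \cite{dt} showed that, for $n\ge2T+1$, every deterministic method with $T$ first-order oracle calls has worst-case error at least $\stm^T$ over $L$-smooth, $\mu$-strongly convex functions with $\|x^*\|\le1$. A deterministic one-worker protocol is such a method, so $\sigma^*_{\det}(\F)\ge\stm$. \qed

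\subsection{Proofs of Theorem~\ref{thm:many} and Corollary~\ref{cor}}

The upper bound is the following proposition, proved in Appendix~\ref{app:adiana}.

\begin{proposition}\label{prop:upper}
Let $\nu=8/\min\{R,1\}$ and $\rho=\min\{1/\nu,\ \sqrt{K/\kappa}/\nu,\ 1/\sqrt\kappa\}$. For every $t$ and all large $n$, some rate-$R$ protocol with $2t$ rounds satisfies, uniformly on $\F_n$,
\[
\E\|\hat x_{2t}-x^*\|^2\le20\kappa\nu(1-\rho/37)^t+o(1).
\]
\end{proposition}

Since $\rho\ge\psi/8$, this gives the first inequality of Theorem~\ref{thm:many}. The second holds because $\Q_n\subset\F_n$. For the third, apply Theorem~\ref{thm:bits} with $B=KRT$. Parts (i) and (ii) bound $\ln(1/\sigma^*(\Q))$ by $\ln(1/\shb)\le3/\sqrt\kappa$ and by $R\ln2$. If $\kappa\ge C_0K$, part (iii) bounds it by $C_1R\sqrt{K/\kappa}$. Otherwise $R\le\sqrt{C_0}\,R\sqrt{K/\kappa}$, and part (ii) suffices.

For Corollary~\ref{cor}, use Proposition~\ref{prop:upper} with $R=1/\sqrt K$. It needs $O((\sqrt K+\sqrt\kappa)\log(K\kappa/\epsilon))$ rounds of at most $n\sqrt K$ bits each. Conversely, Theorem~\ref{thm:bits} forces $B\ge K\log_2\frac1{6\sqrt K\epsilon}$. When $\kappa\ge C_0K$ it also forces $B\ge C_1^{-1}\sqrt{K\kappa}\ln\frac1{3\epsilon}$, and otherwise $\sqrt{K\kappa}=O(K)$. For $\epsilon\le1/(36K\kappa)$, all three logarithms are $\Theta(\log(1/\epsilon))$. \qed

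\appendix
\section{Factors of the Unquantized Methods}\label{app:mom}

These rates are due to \cite{polyak,tmm}. We verify them for our initialization. Translate so that $x^*=0$ and $\|x_0\|\le1$.

\paragraph{Heavy ball.}
For a Hessian eigenvalue $\lambda\in[\mu,L]$, write $1+\beta-\eta\lambda=2\shb c$, where $|c|\le1$. The corresponding coordinate of $x_t$ is $\shb^t(U_t(c)-\shb U_{t-1}(c))$ times that of $x_0$, where $U_t$ is the Chebyshev polynomial of the second kind. Since $|U_t(c)|\le t+1$, \eqref{eq:factor} holds with $A=2$.

\paragraph{Triple momentum.}
Scale so that $L=1$ and write $\sigma=\stm$, so that $\mu=(1-\sigma)^2$. The function $h(x)=f(x)-f(0)-\frac\mu2\|x\|^2$ is convex and $(1-\mu)$-smooth. Put
\[
u_t=\nabla h(x_t),\qquad v_t=(1-\mu)x_t-u_t,\qquad \Psi_t=(1-\mu)h(x_t)-\tfrac12\|u_t\|^2.
\]
The standard inequality $h(x_j)\ge h(x_i)+\langle u_i,x_j-x_i\rangle+\|u_j-u_i\|^2/(2(1-\mu))$ becomes $\Psi_j\ge\Psi_i+\langle u_i,v_j-v_i\rangle$. It also applies at the minimizer, where $u$, $v$ and $\Psi$ vanish. Hence $0\le\Psi_t\le\langle u_t,v_t\rangle$, and for $t\ge1$,
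\[
4(\Psi_t-\sigma^2\Psi_{t-1})\le4\langle u_t,v_t-\sigma^2v_{t-1}\rangle=\|a_t^+\|^2-\|a_t^-\|^2,\qquad a_t^\pm:=v_t-\sigma^2v_{t-1}\pm u_t.
\]
Recursion \eqref{eq:mom} is equivalent to $a_{t+1}^+=\sigma a_t^-$. So $E_t=4\sigma^2\Psi_{t-1}+\|a_t^+\|^2$ satisfies $E_{t+1}\le\sigma^2E_t$, and $E_1$ is bounded by an absolute constant. From $\langle u_t,v_t\rangle\ge0$ we get $\|v_t\|\le(1-\mu)\|x_t\|$. Since $(1-\mu)x_t=a_t^++\sigma^2v_{t-1}$,
\[
\|x_t\|\le\sigma^2\|x_{t-1}\|+\sigma^{t-1}\sqrt{E_1}/(1-\mu).
\]
Induction gives \eqref{eq:factor}.

\section{Proof of Proposition~\ref{prop:upper}}\label{app:adiana}

The algorithm and its analysis follow \cite{adiana,hhy}. We include them to account for every bit. The notation is local to this appendix.

\paragraph{The compressor.}
Let $\ell=\lfloor n\min\{R,1\}/2\rfloor$. For each message, use the shared coins to draw fresh vectors $a_1,\ldots,a_\ell$ uniformly from the sphere of radius $\sqrt n$. A coordinate of $a_j$ has second moment $1$ and fourth moment at most $3$. By H\"older's inequality, its mean absolute value $c_n$ is at least $1/\sqrt3$. To compress $u$, send the signs of $\langle a_j,u\rangle$ and an unbiased rounding $N$ of $\|u\|$ to an adjacent multiple of $1/n$. The decoded vector satisfies
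\[
\C(u)=\frac N{\ell c_n}\sum_j\operatorname{sign}(\langle a_j,u\rangle)\,a_j,\qquad \E\,\C(u)=u,\qquad \E\|\C(u)\|^2\le\nu(\|u\|^2+n^{-2}),
\]
because $1+3n/\ell\le\nu$ for large $n$. We always have $\|\C(u)\|\le\sqrt{3n}(\|u\|+1)$. So all vectors in the first $t$ iterations below have norm $n^{O(t)}$, and $N$ takes $O(t\log n)$ bits. For large $n$, a message fits in $\lfloor nR\rfloor$ bits.

\paragraph{The algorithm.}
Set
\[
v=\frac\nu K,\quad p=\frac1{2\nu},\quad \tau=\frac{\min\{1,v\}}3,\quad \theta=\rho\max\{\tfrac13,\nu\tau\},\quad \eta=\frac\tau{36vL},\quad \gamma=\frac\eta\theta.
\]
Then $\theta,\tau\le1/3$ and $\eta L\le1/2$. Start from $y=z=w=h_i=0$. An iteration takes two rounds, with queries at $x$ and at $w$:
\begin{align*}
x&=\theta z+\tau w+(1-\theta-\tau)y, & g&=\frac1K\sum_i\big(h_i+\C(\nabla f_i(x)-h_i)\big),\\
z^+&=\arg\min_u\ \langle g,u\rangle+\frac\mu2\|u-x\|^2+\frac{\|u-z\|^2}{2\gamma}, & h_i^+&=h_i+\frac1\nu\,\C(\nabla f_i(w)-h_i).
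\end{align*}
Put $y^+=x+\theta(z^+-z)$. Let $w^+=y$ with probability $p$, and $w^+=w$ otherwise. The output is the last $y$.

\paragraph{Analysis.}
Let $F=f-f(x^*)$, $Z=\|z-x^*\|^2$, $H=\frac1K\sum_i\|h_i-\nabla f_i(w)\|^2$, and $D_u=f(u)-f(x)-\langle\nabla f(x),u-x\rangle$. Smoothness and convexity give $\frac1K\sum_i\|\nabla f_i(u)-\nabla f_i(x)\|^2\le2LD_u$. Conditionally on the current state, and using $(1+p)(1-1/\nu)\le1-p$,
\begin{align*}
\mathrm{Var}:=\E\|g-\nabla f(x)\|^2&\le v(4LD_w+2H)+O(n^{-2}),\\
\E H^+&\le(1-p)H+8pL(D_w+D_y)+O(n^{-2}).
\end{align*}
The optimality of $z^+$ and the unbiasedness of $g$ give, respectively,
\begin{align*}
\langle g,z^+-x^*\rangle&\le\frac\mu2\|x-x^*\|^2+\frac{Z-(1+\gamma\mu)Z^+-\|z^+-z\|^2}{2\gamma},\\
\E\langle\nabla f(x)-g,z^+-x^*\rangle&\le\gamma\,\mathrm{Var}+\frac{\E\|z^+-z\|^2}{4\gamma}.
\end{align*}
Apply smoothness at $x$ to the point $y^+=\theta z^++\tau w+(1-\theta-\tau)y$, and strong convexity between $x$ and $x^*$. The terms in $\|z^+-z\|^2$ have a nonpositive sum because $\eta L\le1/2$. We obtain
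\[
\E F(y^+)+\frac{\theta(1+\gamma\mu)}{2\gamma}\E Z^+\le(1-\theta-\tau)(F(y)-D_y)+\tau(F(w)-D_w)+\frac\theta{2\gamma}Z+\eta\,\mathrm{Var}.
\]
Define
\[
\Phi=F(y)+\frac{\tau+\theta/2}pF(w)+\frac{\theta(1+\gamma\mu)}{2\gamma}Z+\frac{4\eta v}pH.
\]
In the resulting bound on $\E\Phi^+$, the coefficient of $D_w$ is $36\eta vL-\tau=0$, and that of $D_y$ is $32\eta vL-(1-\theta-\tau)\le0$. The four terms of $\Phi$ shrink by the fractions
\[
\frac\theta2\ge\frac\rho6,\qquad \frac{p\theta}{2\tau+\theta}\ge\frac\rho6,\qquad \frac{\gamma\mu}{1+\gamma\mu}\ge\frac\rho{37},\qquad \frac p2\ge\frac\rho4.
\]
For the third we used $\gamma\mu=\min\{1,K/\nu^2\}/(36\kappa\rho)\ge\rho/36$. Thus $\E\Phi^+\le(1-\rho/37)\Phi+O(n^{-2})$. Initially $F\le L/2$, $Z\le1$ and $H\le L^2$, while $\theta/\gamma\le12L\nu$, so $\Phi\le10L\nu$. Since $\frac\mu2\|y-x^*\|^2\le\Phi$, the proposition follows. \qed

\end{document}
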